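# Universal Safety for Timed-Arc Petri Nets with Age Invariants is TOWER-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age invariants let a timed-arc Petri net (TAPN) express deadlines, but they destroy monotonicity and make coverability from a given marking undecidable. We consider nets that start with an arbitrary number of tokens in one place and no other tokens. Universal safety asks whether a target place stays empty in every finite run, whatever that number is. We prove that this problem is decidable in dense time, and TOWER-complete, for TAPNs with age invariants and transport arcs but no inhibitor arcs. The result extends to controller-less networks of timed automata with any number of clocks, multiway synchronization and invariants. As a by-product, checking an affine equation on the reachable states of a rational loop whose initial set and transition relation are convex polyhedra is also TOWER-complete.

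## 1 Introduction

Many real-time systems consist of identical components that work under deadlines. Timed-arc Petri nets (TAPN) suit such systems. A component is a token with a real-valued age, intervals on arcs say when it may act, and age invariants on places say when it must.

Invariants come at a price. Without them, additional tokens never disable any behaviour, and coverability is decidable [4]. With them, one surplus token can stop time, and coverability from a given marking is undecidable [13]. David, Jacobsen, Jacobsen and Srba [9] therefore explore a net up to a user-supplied number $k$ of tokens. They recover monotonicity for certain tokens outside the places with invariants or inhibitor arcs. Safety for one population size, however, says nothing about larger ones.

We study all sizes at once. *Existential coverability* asks whether a target place can be marked starting from some number of tokens in an initial place. Its complement is *universal safety* [1]. We show that for TAPNs with age invariants and transport arcs, and without inhibitor arcs, these problems are TOWER-complete (Theorem 2.1). The same holds when each token carries several clocks. Consequently a sufficient token bound $k$ can always be computed, but no elementary function of the net is such a bound.

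In place of monotonicity we use a weaker property that invariants preserve: two runs of the same duration can be executed side by side. Section 3 uses this to describe dense-time runs by rational flows. Section 4 proves that in a system of linear equations between consecutive nonnegative vectors, a coordinate that can ever become positive can do so within a number of steps that depends only on the dimension. Section 5 combines the two results into an algorithm, and Section 6 gives the matching lower bound.

**Related work.** Safety of timed networks with a controller and without invariants is decidable for one clock per process [3] and undecidable for two [2]. Abdulla, Atig, Ciobanu, Mayr and Totzke [1] removed the controller and proved universal safety PSPACE-complete for timed Petri nets without invariants, with constants in unary. Their proof relies on the irrelevance of token multiplicities, which fails in our setting. Their nets can also copy ages and test them for equality, which we do not consider.

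The closest result with invariants is due to André, Jacobs, Karra and Sankur [6]. They give elementary algorithms for networks that communicate by location guards or lossy broadcast, where one process can serve arbitrarily many others. They also settle the multi-clock version of the problem in [1] by a reduction to location guards. Our lower bound shows that no elementary reduction of this kind exists once synchronization and invariants are combined. To our knowledge, decidability for this combination was not known.

Section 3 builds on regions [5] and on continuous Petri nets. Its scheme of a balance condition, a forward condition and a backward condition is that of Fraca and Haddad [10], and we use the logical form of their theorem from [7]. Continuous reachability with ordered data is studied in [8].

Karr [14] computes the affine equations valid in affine programs, and Hrushovski et al. [12] compute the polynomial ones. These methods are exact for programs without guards, whereas branching on equality guards makes the problem undecidable [15]. Termination of loops given by one polyhedron was recently classified in [19]. That paper also perturbs runs by paths starting at zero, an idea it credits to Wang and Tan, and uses a delayed quadratic test over the integers. Our lower bound uses Stockmeyer's yardstick method [18] and a Cantor encoding of stacks as in [17].

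## 2 Timed-Arc Petri Nets

We write $\mathbb Q_+$ for the nonnegative rationals and $\operatorname{supp}$ for the set of nonzero coordinates of a vector. An *interval* has endpoints in $\mathbb N_0\cup\{\infty\}$ and may be open or closed at each finite end. An *invariant interval* is one that contains $0$.

Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(n+1)=2^{\mathrm{tower}(n)}$. The class TOWER consists of the problems decidable in time $\mathrm{tower}(e(n))$ for some elementary function $e$. Completeness refers to elementary reductions [16].

**Definition (TAPN).** A TAPN consists of finite sets $P$ of places and $T$ of transitions, input arcs in $P\times T$ labelled by intervals, output arcs in $T\times P$, and an invariant interval for each place. Some input arcs of a transition may be matched one-to-one with some of its output arcs. These are its *transport arcs*.

A marking is a finite multiset of tokens, each with a place and a real age that lies in the invariant of the place. Firing a transition removes from each input place a token whose age lies in the interval of the arc, and adds a token to each output place. The new token inherits its age along a pair of transport arcs, and otherwise has age $0$. A delay increases all ages by the same amount. Either step is allowed only if its result satisfies the invariants.

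For an example, let all intervals be $[1,1]$ and all invariants $[0,1]$, and take the transitions

$$p_0\to a+b+c,\qquad a+b\to d,\qquad a+c\to d,\qquad d\to p_f .$$

Without the invariants, one token in $p_0$ marks $p_f$ at time $3$. With them, $p_f$ stays empty for every number of initial tokens. The tokens in $b$ and $c$ together outnumber those in $a$, so time cannot pass $2$.

The upper bound is proved for a more general model. A *constraint* over a finite nonempty set $\mathcal C$ of clocks assigns an interval to each clock.

**Definition (Timed Network).** A timed network consists of a finite set $Q$ of locations, a set $Q_0\subseteq Q$ of initial locations, a set $\mathcal C$ of clocks, a constraint $\iota(q)$ made of invariant intervals for each $q\in Q$, and finitely many rules. A *rule* is a nonempty finite list of *moves* $(q,\gamma,Y,q')$, where $q,q'\in Q$, $\gamma$ is a constraint and $Y\subseteq\mathcal C$.

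A token now has a location and its own valuation of $\mathcal C$. A rule fires by choosing distinct tokens for its moves. The token chosen for $(q,\gamma,Y,q')$ must be in $q$ and satisfy $\gamma$. It resets the clocks in $Y$ and enters $q'$. Delays and invariants work as before.

**Definition (Existential Coverability).** For a TAPN with places $p_0$ and $p_f$, an *initial marking* consists of any number of tokens of age $0$ in $p_0$. For a network with a target location $q_f$, it consists of any number of tokens in $Q_0$ with all clocks $0$. A *covering run* is a finite run from an initial marking to a marking with a token in the target. Existential coverability asks whether a covering run exists.

As in [9], we do not require that time can diverge after the target is reached.

The problem for TAPNs reduces to that for one-clock networks by the pairing construction of [9]. Add a location $\bot$ with invariant $[0,\infty)$ for unused tokens, and let $Q_0=\{p_0,\bot\}$. Pad the inputs and outputs of each transition with $\bot$ until they are equally many, and pair them into moves so that transport arcs stay paired. All other moves reset the clock.

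**Theorem 2.1.** *Existential coverability, and hence universal safety, is TOWER-complete both for TAPNs and for timed networks as defined above. Hardness holds for TAPNs without transport arcs in which all intervals are $[1,1]$ and all invariants are $[0,1]$.*

The two halves are Theorems 5.3 and 6.2. Inhibitor arcs cannot be added: they can make a transition fire only once, which creates a fixed marking and brings back the undecidability of [13].

## 3 Symbolic Semantics

We fix a timed network with target $q_f$. Our aim is to replace its runs by objects that mainly record how many tokens do what in each time unit.

**Lemma 3.1.** *We may assume that there is a single initial location, that no rule can fire at time $0$, and that if a covering run exists, then one of positive integer duration exists.*

*Proof.* Pick a clock $x$ and add a new initial location with invariant $x\in[0,1]$. For each $q\in Q_0$ add a one-move rule with guard $x\in[1,1]$ that resets all clocks and leads to $q$. Firings of these rules can be moved before all other firings, so this merely postpones the runs by one time unit.

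Let $h$ be an increasing bijection of $\mathbb R_{\ge0}$ with $h(\tau+1)=h(\tau)+1$. Every clock value is a difference of two instants, and $h$ preserves the comparison of such a difference with any integer. Thus $h$ maps runs to runs. A suitable $h$ makes the duration of a given run a multiple of $1/2$. It remains to double all constants. ∎

**Single instants.** Let $c$ be the largest constant of the network. A *profile* $\alpha$ assigns to each clock one of the sets $\{0\},(0,1),\{1\},\dots,\{c\},(c,\infty)$. A *jump* is a tuple $(q,\alpha,Y,q')$ such that $\alpha$ satisfies $\iota(q)$ and $\alpha[Y:=0]$ satisfies $\iota(q')$. It summarizes what a token does at one instant: it starts in $q$ with profile $\alpha$, resets exactly the clocks in $Y$ during zero or more firings, and ends in $q'$.

Let $J$ be the set of jumps. A multiset $u\in\mathbb N_0^J$ is *executable* if a collection of tokens, one for each element of $u$, can make these jumps by firing rules among themselves without delay. Whether they can do so depends only on their locations and profiles. Put

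$$K=\{u\in\mathbb Q_+^J \mid \lambda u \text{ is executable for some positive integer }\lambda\}.$$

Sums of executable multisets are executable, so $K$ is a convex cone.

**Lemma 3.2.** *One can compute in elementary time a formula of linear arithmetic over $\mathbb Q$ that defines $K$, and a number $\kappa$ such that every finite subset of $K$ lies in a cone generated by $\kappa$ elements of $K$.*

*Proof.* Form an untimed Petri net with places $J$. Take any rule with moves $(q_i,\gamma_i,Y_i,q_i')$ and any jumps $j_i=(p_i,\alpha_i,Z_i,q_i)$ such that $\alpha_i[Z_i:=0]$ satisfies $\gamma_i$ and $j_i'=(p_i,\alpha_i,Z_i\cup Y_i,q_i')$ is a jump. For each such choice, add a transition that replaces the $j_i$ by the $j_i'$. Let $\sigma$ be the linear map that sends $(q,\alpha,Y,q')$ to $(q,\alpha,\emptyset,q)$. Then $u$ is executable iff it is reachable from $\sigma(u)$.

By clearing denominators, $u\in K$ iff $u$ is reachable from $\sigma(u)$ in the continuous semantics, where transitions fire by nonnegative rational amounts. By [7, Proposition 5], the continuous reachability relation of a Petri net is defined by an existential formula over $(\mathbb Q_+,+,>)$ computable in linear time. Its atoms are homogeneous. Quantifier elimination therefore writes $K$ as a finite union of nonempty sets $O$, each given by homogeneous equations and strict inequalities.

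Each $O$ is the relative interior of a polyhedral cone, so it consists of the strictly positive combinations of that cone's generators $u_1,\dots,u_m$. For rational $\eta>0$, the vectors $u_i+\eta(u_1+\dots+u_m)$ lie in $O$. A point $\sum_i c_iu_i$ of $O$ is their combination with coefficients $c_i-\eta(c_1+\dots+c_m)/(1+m\eta)$, which are positive for small $\eta$. So we let $\kappa$ be the total number of generators over all $O$. ∎

**Single tokens.** The *phase* of an instant is its fractional part. The phase of a clock is the phase of its last reset, or $0$ if it was never reset.

We define a finite region graph $G$. A vertex is a triple $(q,\alpha,\preceq)$, where $\preceq$ is a total preorder on $\mathcal C\cup\{\mathbf 0,\mathit{last}\}$ in which $\mathbf 0$ is least. We write $\approx$ for its equivalence. The vertex *describes* a token at instant $\tau$ if, after the firings at $\tau$, the token has location $q$ and profile $\alpha$, and $\preceq$ is the order of the phases. Here $\mathbf 0$ has phase $0$ and $\mathit{last}$ has the phase of $\tau$. Let $v_0$ describe an initial token at time $0$.

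An edge leaving $(q,\alpha,\preceq)$ consists of an extension of $\preceq$ to a new element $\mathit{now}$, together with a jump $(q,\alpha',Y,q')$. We require the following.

- Either $\mathit{last}\prec\mathit{now}$ with no element strictly between them (an *inner edge*), or $\mathit{now}\approx\mathbf 0$ and $\mathit{last}$ is greatest (a *tick*).
- If $\alpha(x)\subseteq[j,j+1)$ for an integer $j<c$, then $\alpha'(x)$ is $\{j+1\}$ when $x\approx\mathit{now}$ and $(j,j+1)$ otherwise. In the remaining cases $\alpha'(x)=(c,\infty)$.

The edge leads to $(q',\alpha'[Y:=0],\preceq')$, where $\preceq'$ is obtained by moving $\mathit{last}$ and $Y$ into the class of $\mathit{now}$ and then deleting $\mathit{now}$. The definition gives the usual region property.

**(R)** Suppose $v$ describes a token at $\tau$, the edge $e$ leaves $v$, and the phase of $\tau'\in(\tau,\lfloor\tau\rfloor+1]$ is placed as $\mathit{now}$ is in $e$. Then the token satisfies its invariant while waiting until $\tau'$, where it has profile $\alpha'$. If it then makes the jump of $e$, the end vertex of $e$ describes it at $\tau'$.

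For $n\ge1$, the graph $G_n$ has vertices $(t,v)$ for $0\le t\le n$ and edges $(t,e)$ for $0\le t<n$. We call $t$ the *level*. Inner edges keep the level and ticks increase it. The source is $(0,v_0)$, and the vertices of level $n$ are merged into a sink. A *trajectory* is a walk from the source to the sink.

The *slots* of a vertex or edge are the classes of its preorder other than that of $\mathbf 0$, numbered $1,2,\dots$ in increasing order. Each slot holds one nonzero phase.

A second graph $H_n$ follows these phases through time. Its vertices are a source, a sink, and the triples $(t,v,i)$ with $t<n$ and $i$ a slot of $v$. Its edges, called *cells*, are the triples $(t,e,i)$ with $(t,e)$ an edge of $G_n$ and $i$ a slot of $e$. The cell starts at the corresponding slot of the start vertex of $(t,e)$, or at the source if its class is $\{\mathit{now}\}$. It ends at the corresponding slot of the end vertex, or at the sink if its class becomes empty or level $n$ is reached. A *thread* is a walk from the source to the sink of $H_n$.

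The cells over the successive edges of a trajectory $\pi$ link up into threads. We call these the threads of $\pi$, and we distinguish different occurrences of the same thread. Let $\lhd$ be the transitive closure of the relation "occupies a lower slot at some step of $\pi$".

The relation $\lhd$ is a strict order. Indeed, each step starts at most one thread, and we can give that thread a number in $(0,1)$ that fits among the numbers of the threads present. By (R), *any* assignment of phases in $(0,1)$ to the threads that increases strictly along $\lhd$ gives a valid timing of $\pi$. In this timing, an inner edge $(t,e)$ is taken at time $t$ plus the phase of its $\mathit{now}$ slot, and a tick $(t,e)$ at time $t+1$.

**Flows and certificates.** We identify a walk with the vector that counts its edges. A *flow* in $G_n$ or $H_n$ is a nonnegative rational combination of source-to-sink walks. We use two standard facts.

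- **(F1)** A nonnegative vector is a flow iff it is conserved at all vertices other than the source and the sink, and every edge of its support is reachable from the source within the support.
- **(F2)** If finitely many source-to-sink walks lie in the support of a flow, then the flow is a strictly positive combination of a finite set of such walks that includes them.

For (F1), scale to integers, add return edges from the sink to the source, and cut an Euler circuit at these edges. For (F2), subtract small multiples of the given walks and apply (F1).

For a vector $f$ on the edges of $G_n$, put $f^*(t,e,i)=f(t,e)$. Let $\mathrm{tick}_t(f)\in\mathbb Q^J$ be the sum of the jumps of all ticks $e$, weighted by $f(t,e)$. For a vector $g$ on cells, let $\mathrm{now}_t(g)\in\mathbb Q^J$ be the sum of the jumps of all inner edges $e$, weighted by $g(t,e,i)$ where $i$ is the slot of $\mathit{now}$.

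We call $g$ *admissible* if $g\ge0$ and $\mathrm{now}_t(g)\in K$ for all $t<n$. The admissible vectors form a convex cone. A *layer* is an admissible flow in $H_n$.

Let $a_1,\dots,a_m$ be layers whose supports have union $\operatorname{supp}f^*$. The *rank* of a cell in this union is the least $l$ such that $a_l$ is positive on it. The sequence is *ascending* for $f$ if, over each edge of $\operatorname{supp}f$, the rank strictly increases with the slot. It is *descending* if the rank strictly decreases.

**Definition (Certificate).** A certificate of length $n$ consists of a flow $f$ in $G_n$, an ascending sequence $(a_l)$ for $f$ and a descending sequence $(b_l)$ for $f$, such that

1. $\mathrm{tick}_t(f)\in K$ for all $t<n$,
2. $f^*-\sum_l a_l-\sum_l b_l$ is admissible, and
3. $f$ is positive on some tick of level $n-1$ whose jump ends in $q_f$.

A layer describes activity that could share one phase. The ascending sequence shows how to begin handing out phases near $0$, and the descending one how to finish near $1$. A certificate does not say which phases belong to the same token. The next two lemmas recover this information.

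Fix an ascending sequence $a_1,\dots,a_m$ for a flow $f$. Let $A_l=a_1+\dots+a_l$, and let $\Theta_l$ be the set of threads in $\operatorname{supp}A_l$, that is, the threads whose cells all have rank at most $l$.

**Lemma 3.3.** *Every $\theta\in\Theta_l$ is a thread of some trajectory in $\operatorname{supp}f$ in which all threads $\theta'\lhd\theta$ belong to $\Theta_{l-1}$.*

*Proof.* Start with the walk in $G_n$ that underlies $\theta$. Mark the cells of $\theta$ and all lower cells over the same steps. These lower cells have rank less than $l$. Call $\theta$ the *guide*.

We extend the walk forwards in rounds. Over its last edge, consider the cells below the guide that do not end in the sink. If there are any, take the highest, and let $l'$ be its rank. Since $a_{l'}$ is a flow, this cell lies on a thread in $\operatorname{supp}a_{l'}$. Make that thread the new guide, and append the edges that underlie its remaining part. Over each new edge, mark the cell of the guide and all lower cells. They all have rank at most $l'$.

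The number $l'$ is less than $l$ and strictly decreases from round to round, so the process stops. At that point no marked cell continues past the last edge. We complete the walk to the sink within $\operatorname{supp}f$ and mark nothing more. We then extend the walk backwards from the beginning of $\theta$ in the same way, exchanging the roles of source and sink.

Two consecutive edges order the slots of their common vertex in the same way. Hence each thread of the resulting trajectory is marked either everywhere or nowhere. A cell below a marked cell is marked, so every $\theta'\lhd\theta$ is marked. All marked cells outside $\theta$ have rank less than $l$. ∎

For a finite set $\Pi$ of trajectories, let $Z(\Pi)$ be the set of pairs $(\pi,\theta)$ with $\pi\in\Pi$ and $\theta$ a thread of $\pi$. Pairs with the same $\pi$ are ordered by $\lhd$. For $u\in\mathbb Q^{Z(\Pi)}$, let $\bar u=\sum u(\pi,\theta)\,\theta$, which is a vector on cells.

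**Lemma 3.4.** *There is a finite set $\Pi_0$ of trajectories in $\operatorname{supp}f$ with the following property. For every finite set $\Pi\supseteq\Pi_0$ of trajectories in $\operatorname{supp}f$, there is a finite sequence of vectors $u_j\in\mathbb Q_+^{Z(\Pi)}$ such that*

1. *each $\bar u_j$ is one of $A_1,\dots,A_m$,*
2. *each $z\in Z(\Pi)$ occurs in the support of some $u_j$, and*
3. *if $z\lhd z'$, then $z$ first occurs strictly earlier than $z'$.*

*Proof.* For each $l$, choose finitely many members of $\Theta_l$ that span the same vector space as $\Theta_l$. By (F2), they extend to a finite set $\Theta_l'\subseteq\Theta_l$ of which $A_l$ is a strictly positive combination. For each $\theta'\in\Theta_l'$, Lemma 3.3 gives a pair $z_{l,\theta'}=(\pi,\theta')$. Let $\Pi_0$ consist of the trajectories of all these pairs.

Given $\Pi$, let $Z_l$ be the set of pairs $(\pi,\theta)$ such that $\theta$ and all threads $\theta'\lhd\theta$ belong to $\Theta_l$. These sets are downward closed, $Z_0=\emptyset$ and $Z_m=Z(\Pi)$. All predecessors of $z_{l,\theta'}$ lie in $Z_{l-1}$.

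Suppose that all of $Z_{l-1}$ has already occurred. Go through the pairs $z=(\pi,\theta)$ of $Z_l$ in an order that extends $\lhd$. Since $\theta$ lies in the span of $\Theta_l'$, for small $\eta>0$ we have

$$A_l=\eta\,\theta+\sum_{\theta'\in\Theta_l'}c_{\theta'}\,\theta'\qquad\text{with all }c_{\theta'}>0 .$$

Append the vector $\eta z+\sum c_{\theta'}z_{l,\theta'}$ to the sequence. All predecessors of the pairs in its support have occurred earlier, so condition 3 is maintained. After stage $m$, every pair has occurred. ∎

With the order of the slots reversed, the same proofs give both lemmas for descending sequences and the reverse of $\lhd$. We can now prove that certificates are exact.

**Theorem 3.5.** *For every $n\ge1$, there is a covering run of duration $n$ iff there is a certificate of length $n$.*

*Proof. (Completeness.)* Take a covering run of duration $n$. Call a token *active* at $\tau>0$ if it takes part in a firing at $\tau$, or if the phase of $\tau$ is $0$ or the phase of one of its clocks. The successive active instants of a token define a trajectory, and each thread of this trajectory holds a fixed phase. Let $f$ be the sum of the trajectories of all tokens.

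Let $\varphi_1<\dots<\varphi_m$ be the phases held by threads, and let $g_l$ be the sum of the threads that hold $\varphi_l$. Then $\sum_l g_l=f^*$. The vectors $\mathrm{now}_t(g_l)$ and $\mathrm{tick}_t(f)$ are the multisets of jumps of the tokens active at $t+\varphi_l$ and at $t+1$, respectively. They are therefore executable.

If some token takes $(t,e)$ with phase $\varphi_l$ in slot $i+1$, then it has a smaller phase in slot $i$. Hence $a_l=g_l/2$ is ascending, and symmetrically $b_l=g_{m+1-l}/2$ is descending. The remainder in condition 2 is zero.

*(Soundness.)* Take a certificate. By (F2), write $f=\sum_{\pi\in\Pi}w_\pi\pi$ with all $w_\pi>0$, where $\Pi$ contains the sets $\Pi_0$ of both sequences. Put $w(\pi,\theta)=w_\pi$, so that $\bar w=f^*$. Lemma 3.4 gives $u_1,\dots,u_r$ for the ascending sequence and $u_1',\dots,u_{r'}'$ for the descending one. For rational $\varepsilon>0$, let

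$$\rho=w-\sum_j\varepsilon^ju_j-\sum_j\varepsilon^ju_j' .$$

For small $\varepsilon$ we have $\rho\ge0$. Moreover, $\bar\rho$ is then the remainder in condition 2 plus a nonnegative combination of the $a_l$ and $b_l$, so it is admissible. For a positive integer $L$, let $y_1,\dots,y_M$ be the sequence

$$\varepsilon u_1,\ \dots,\ \varepsilon^ru_r,\ \underbrace{\rho/L,\ \dots,\ \rho/L}_{L\text{ times}},\ \varepsilon^{r'}u'_{r'},\ \dots,\ \varepsilon u_1' .$$

Its sum is $w$, and every $\bar y_s$ is admissible. We claim that if $\varepsilon$ is small enough and then $L$ is large enough,

$$\sum_{j\le s}y_j(z')\ \le\ \sum_{j<s}y_j(z)\qquad\text{for all }z\lhd z'\text{ and all }s. \tag{1}$$

In the first part of the sequence, the left side is either zero or of higher order in $\varepsilon$ than the right side. Since $w(z)=w(z')$, inequality (1) is equivalent to $\sum_{j\ge s}y_j(z)\le\sum_{j>s}y_j(z')$, so it holds in the last part for the same reason.

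For the middle part, consider the surplus $\sum_{j<s}(y_j(z)-y_j(z'))$. It is positive just before and just after this part, with values independent of $L$, and it changes linearly in between. For large $L$ it therefore exceeds $y_s(z')=\rho(z')/L$. This proves (1).

Choose a positive integer $\lambda$ such that all $\lambda w_\pi$ and $\lambda y_s$ are integral, and all $\mathrm{now}_t(\lambda\bar y_s)$ and $\mathrm{tick}_t(\lambda f)$ are executable. Take $\lambda w_\pi$ tokens for each $\pi$. In the $h$-th of these tokens, give the thread $z=(\pi,\theta)$ the phase $s/(M+1)$, where $s$ is least with $\lambda\sum_{j\le s}y_j(z)\ge h$. By (1), phases strictly increase along $\lhd$. So every token receives a valid timing of its trajectory.

The jumps scheduled at time $t+s/(M+1)$ form the multiset $\mathrm{now}_t(\lambda\bar y_s)$, and those at time $t+1$ form $\mathrm{tick}_t(\lambda f)$. All these multisets are executable, and by (R) the delays between them respect the invariants. We obtain a run of duration $n$, which is covering by condition 3. ∎

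## 4 Short Runs of Linear Systems

It remains to bound the length of a certificate. The argument for this uses only linear algebra, so we present it separately.

**Definition (Linear System).** A linear system of dimension $d\ge1$ is a pair of vector subspaces $I\subseteq\mathbb Q^d$ and $R\subseteq\mathbb Q^d\times\mathbb Q^d$. A *signed path* of length $j$ is a sequence of states $y_0,\dots,y_j\in\mathbb Q^d$ with $(y_s,y_{s+1})\in R$ for all $s<j$. It is a *path* if all its states are nonnegative, and a *run* if moreover $y_0\in I$.

Sums of runs of equal length are runs, and so are prefixes of runs. A run need not have any extension, and the obstacle may lie arbitrarily far ahead. We therefore keep track of how long a state can be continued.

A *$(t,j)$-tail* is the part $x_t,\dots,x_{t+j}$ of a run of length $t+j$. Let $X_{t,j}$ be the set of first states of these tails, and let $S_{t,j}\subseteq\{0,\dots,j\}\times\{1,\dots,d\}$ be the union of their supports. Note that $X_{t,j+1}\subseteq X_{t,j}$.

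**Lemma 4.1.** *Let $y$ be a path and $z$ a signed path, both of length $j$, with $y_0=z_0$ and $\operatorname{supp}z\subseteq S_{t,j}$. Then $y-z$ is a difference of two $(t,j)$-tails. In particular, $\operatorname{supp}y\subseteq S_{t,j}$.*

*Proof.* By adding runs, we find a run $x$ of length $t+j$ whose tail has support exactly $S_{t,j}$. Let $w$ be $y-z$ preceded by $t$ zero states. Then $w$ is a signed path that starts at $0$ and is nonnegative wherever $x$ vanishes. For large $\lambda$, both $\lambda x+w$ and $\lambda x$ are runs. ∎

The next lemma shows that if the supports at one time dominate those at a few equally spaced later times, then nothing new ever appears along that progression. Put $D=d(d+2)$.

**Lemma 4.2.** *Let $a\ge0$ and $p\ge1$, and suppose that $S_{a+lp,\,jp}\subseteq S_{a,\,jp}$ for all $0\le l\le D$ and $0\le j\le d+1$. Then the last state of every run of length congruent to $a$ modulo $p$ is a linear combination of last states of runs of length at most $a+(D+d)p$.*

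*Proof.* Let $\mathcal T_{h,j}$ be the span of all $(a+lp,jp)$-tails with $0\le l\le h$, and let $U_{h,j}\subseteq\mathbb Q^d$ be the space of first states of its members. The hypothesis and Lemma 4.1 give the following.

(†) For $h\le D$ and $j\le d+1$, every path of length $jp$ that starts in $U_{h,j}$ belongs to $\mathcal T_{h,j}$.

The spaces $U_{h,j}$ grow with $h$ and shrink with $j$. The sum $\sum_{j=0}^{d+1}\dim U_{h,j}$ lies between $0$ and $D$. So there is an $h\le D$ with $U_{h,j}=U_{h+1,j}$ for all $j\le d+1$. Among the $d+2$ spaces $U_{h,0}\supseteq\dots\supseteq U_{h,d+1}$, two consecutive ones coincide. Thus for some $j\le d$,

$$U:=U_{h,j}=U_{h,j+1}=U_{h+1,j}.$$

We show by induction that $X_{a+lp,\,jp}\subseteq U$ for all $l\ge0$. The case $l=0$ is clear. An element of $X_{a+(l+1)p,\,jp}$ is the state $y_p$ of some $(a+lp,(j+1)p)$-tail $y$. By induction, $y_0\in U=U_{h,j+1}$, so $y\in\mathcal T_{h,j+1}$ by (†). Dropping the first $p$ states gives $y_p\in U_{h+1,j}=U$.

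By (†) again, every $(a+lp,jp)$-tail belongs to $\mathcal T_{h,j}$. Taking last states proves the claim for runs of length at least $a+jp$. For shorter runs it is trivial. ∎

To find such a progression, we compare the system at $d+2$ widely separated scales. Define

$$k_0=0,\qquad P_r=(d+2)\,2^{d(k_r+1)^2},\qquad k_{r+1}=k_r+(d+2)^2P_r,\qquad B(d)=P_d+k_{d+1}.$$

Then $B(d)\le\mathrm{tower}(O(d))$.

**Lemma 4.3.** *There are $t<P_d$, $r\le d$ and $1\le p\le P_r$ such that $S_{t+p,j}\subseteq S_{t,j}$ for all $j$ with $k_r\le j\le k_{r+1}$.*

*Proof.* Write $t\sim_kt'$ if $S_{t,j}=S_{t',j}$ for all $j\le k$. This equivalence has at most $2^{d(k+1)^2}$ classes.

Call $t$ *$r$-isolated* if no $p\in\{1,\dots,P_r\}$ satisfies $t+p\sim_{k_r}t$. A block of $P_r$ consecutive times contains at most one $r$-isolated time from each class. Since $P_r$ divides $P_d$ for $r\le d$, at most a fraction $1/(d+2)$ of the times below $P_d$ are $r$-isolated. Hence some $t<P_d$ is not $r$-isolated for any $r\in\{0,\dots,d\}$.

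For this $t$, let

$$W_k=\operatorname{span}\bigcup_{t'\sim_kt}X_{t',k}.$$

These subspaces of $\mathbb Q^d$ shrink as $k$ grows. So $W_{k_r}=W_{k_{r+1}}$ for some $r\le d$. Choose $p\in\{1,\dots,P_r\}$ with $t+p\sim_{k_r}t$.

Let $k_r\le j\le k_{r+1}$, and let $y$ be a $(t+p,j)$-tail. Then $y_0\in X_{t+p,k_r}\subseteq W_{k_r}=W_j$. Thus $y_0=z_0$ for some linear combination $z$ of $(t',j)$-tails with $t'\sim_jt$. All these tails have support in $S_{t,j}$. By Lemma 4.1, so does $y$. ∎

**Theorem 4.4.** *In a linear system of dimension $d$, the last state of every run is a linear combination of last states of runs of length at most $B(d)$. In particular, if some run ends with a given coordinate positive, then so does a run of length at most $B(d)$.*

*Proof.* Take $t,r,p$ from Lemma 4.3. Restricting its inclusions to the last $j+1$ states gives

$$S_{b+p,j}\subseteq S_{b,j}\qquad\text{whenever } b\ge t+k_r\text{ and }b+j\le t+k_{r+1}.$$

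Given a run of length $n$, choose $a\equiv n\pmod p$ with $t+k_r\le a<t+k_r+p$. Since $D+d+2\le(d+2)^2$, we have

$$a+(D+d+1)p\le t+k_{r+1}\le B(d).$$

Chaining the inclusions therefore gives the hypothesis of Lemma 4.2, and its conclusion proves the theorem. ∎

The bound does not depend on the coefficients that define $I$ and $R$. This is essential in the next section, where we choose the coefficients only after the bound is known.

## 5 The Coverability Algorithm

Three ingredients of a certificate are not given by weak linear inequalities: membership in $K$, the reachability condition in (F1), and the conditions on ranks. We replace each by linear constraints whose coefficients depend on a given certificate, while the number of unknowns per level does not.

Lemma 3.2 deals with $K$. For flows, call a vector $g\ge0$ on $G_n$ or $H_n$ a *$\Lambda$-flow* if there is a vector $h$ with $0\le h\le\Lambda g$ such that

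$$g_{\rm out}=g_{\rm in}\qquad\text{and}\qquad h_{\rm out}=h_{\rm in}+g_{\rm out}$$

at every vertex other than the source and the sink. The subscripts denote sums over the outgoing and incoming edges.

**Lemma 5.1.** *Every $\Lambda$-flow is a flow. Every flow is a $\Lambda$-flow for all sufficiently large $\Lambda$.*

*Proof.* Let $g$ be a $\Lambda$-flow, and let $V$ be the set of non-sink vertices that are not reachable from the source within $\operatorname{supp}g$. No edge of $\operatorname{supp}g$ enters $V$, so by conservation none leaves it. The same holds for $h$. Summing the equations for $h$ over $V$ gives $\sum_Vg_{\rm out}=0$, so (F1) applies.

Conversely, for a source-to-sink walk, let $h(e)$ be the sum of the positions at which the edge $e$ occurs. This shows that the walk is a $\Lambda$-flow once $\Lambda$ is at least its length. The $\Lambda$-flows form a convex cone. ∎

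**Lemma 5.2.** *One can compute in elementary time a number $d$ such that, if a certificate exists, then one of length at most $B(d)+1$ exists.*

*Proof.* Let $K_0\subseteq K$ be a cone generated by $\kappa$ vectors, and let $\Lambda,\varepsilon,\delta$ be positive rationals. Let $\mathcal L_n$ be the set of $\Lambda$-flows $g$ in $H_n$ with $\mathrm{now}_t(g)\in K_0$ for all $t<n$. It is a rational polyhedral cone, and its members are layers.

Consider the following constraints $\Sigma_n$ on a vector $f$ on edges and two vectors $a,b$ on cells.

1. $f$ is a $\Lambda$-flow in $G_n$, and $\mathrm{tick}_t(f)\in K_0$ for all $t<n$.
2. $a,b\in\mathcal L_n$.
3. $f^*-a-b\ge0$, and $\mathrm{now}_t(f^*-a-b)\in K_0$ for all $t<n$.
4. $a(t,e,i+1)\le\varepsilon\,a(t,e,i)$ and $b(t,e,i)\le\varepsilon\,b(t,e,i+1)$ for all consecutive slots.
5. $a\ge\delta f^*$ and $b\ge\delta f^*$.

A solution is *covering* if $f$ is positive on a tick of level $n-1$ whose jump ends in $q_f$.

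Add nonnegative unknowns for the vectors $h$, for the coefficients of the generators of $K_0$, and for the slack of each inequality. On each level, add one more unknown equal to the total of $f$ over the ticks that end in $q_f$. All constraints then become homogeneous linear equations.

The equations of level $0$ involve only unknowns of level $0$. Those of level $t\ge1$ involve only levels $t-1$ and $t$, and their coefficients depend neither on $t$ nor on $n$. Hence the solutions of $\Sigma_n$ correspond to the runs of length $n-1$ of a single linear system. Its dimension $d$ is determined by $G$ and $\kappa$ alone.

Now take a certificate $(f,(a_l),(b_l))$ of length $n$. We choose the parameters in the following order.

- By Lemma 3.2, choose $K_0$ to contain the finitely many elements of $K$ that the certificate uses.
- By Lemma 5.1, choose $\Lambda$ so that $f$ and all $a_l,b_l$ are $\Lambda$-flows.
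- For each $n'\le B(d)+1$, fix finitely many integer generators of $\mathcal L_{n'}$. Let $\Gamma$ be the sum of all their entries, and choose $\varepsilon$ with $\varepsilon\Gamma<1$.
- Put $a=\sum_l\eta^la_l$ and $b=\sum_l\eta^lb_l$. The conditions on ranks give constraint 4 for sufficiently small $\eta\in(0,1)$. Constraints 2 and 3 hold by convexity.
- Both $a$ and $b$ have the same support as $f^*$, so we can choose $\delta$ to satisfy constraint 5.

Thus $\Sigma_n$ has a covering solution. By Theorem 4.4, so does $\Sigma_{n'}$ for some $n'\le B(d)+1$. Denote this new solution again by $(f,a,b)$.

Write $a=\sum_l\lambda_lg_l$, where the $g_l$ are distinct members of the fixed generating set of $\mathcal L_{n'}$ and $\lambda_1\ge\lambda_2\ge\dots>0$. We claim that the layers $\lambda_lg_l$ form an ascending sequence. Their supports have union $\operatorname{supp}f^*$ by constraints 3 and 5. Suppose that $(t,e,i+1)$ has rank $l$ and $(t,e,i)$ has rank at least $l$. Then

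$$\lambda_l\le a(t,e,i+1)\le\varepsilon\,a(t,e,i)\le\varepsilon\lambda_l\Gamma<\lambda_l,$$

a contradiction. In the same way, $b$ is the sum of a descending sequence. Together with constraints 1 and 3, this gives a certificate of length $n'$. ∎

**Theorem 5.3.** *Existential coverability for timed networks is in TOWER.*

*Proof.* The algorithm applies Lemma 3.1, computes $d$, and tests for each $n\le B(d)+1$ whether a certificate of length $n$ exists. It is correct by Theorem 3.5 and Lemma 5.2.

A layer that contributes no new cell to its sequence can be deleted, since this only adds an admissible vector to the remainder. So the two sequences need no more layers than there are cells. Using Lemma 3.2, (F1) and a case distinction over the supports, the test becomes a sentence of linear arithmetic over $\mathbb Q$. This sentence is constructed and decided in time elementary in $n$ and the size of the network. Since $d$ is elementary and $B(d)\le\mathrm{tower}(O(d))$, the claim follows. ∎

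## 6 The Lower Bound

A population can simulate a machine by storing numbers as proportions of tokens. The difficulty is that different parts of the population may take different branches. We encode stacks so that any such split is detected by the time the stack has been emptied. A smaller machine, already known to be reliable, dictates when that time has come.

**Definition (Sweeper).** A sweeper has a finite set $S$ of states, an initial state, maps $\Delta:S\times\{0,1\}\to S\times\{0,1\}$ and $\mathit{end}:S\to S$, and a set $F\subseteq S$. It works on a tape of $\ell$ bits, initially all zero. In one sweep it rewrites the bits in order using $\Delta$. It then *signals* if its state is in $F$, applies $\mathit{end}$, and reverses direction.

Let $\ell_1=1$ and $\ell_{i+1}=2^{\ell_i+1}-1$, so that $\ell_h\ge\mathrm{tower}(h-1)$. Given $h$ in unary and a sweeper $A$, it is TOWER-hard to decide whether $A$ ever signals on $\ell_h$ bits. Indeed, on any sufficiently long tape, a sweeper can write a fixed input, simulate a deterministic Turing machine on it, and signal upon acceptance.

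We also use a fixed sweeper called the *counter*. It adds one to its tape in odd-numbered sweeps, leaves the tape unchanged in even-numbered sweeps, and signals after the sweep that follows an overflow. On $\ell$ bits it signals after every $2^{\ell+1}$-th sweep.

**The machine.** For $b\in\{0,1\}$, consider the injective affine map

$$T_b(x,y)=\Big(\frac{x+3b}{4},\ \frac{y+6bx+9b}{16}\Big).$$

It maps $[0,1]^2$ into itself and preserves the parabola $y=x^2$. The images of the square under $T_0$ and $T_1$ are disjoint. We encode a stack $b_1\dots b_\ell$, with $b_1$ on top, by $T_{b_1}\circ\dots\circ T_{b_\ell}(0,0)$. A stack of zeros of any length has code $(0,0)$.

The machine has components $0,\dots,h$. Component $0$ has two states and alternately sends the commands *move* and *turn* to component $1$, starting with *move*. Component $i\ge1$ runs the counter if $i<h$, and $A$ if $i=h$. It stores a state $s$ of its sweeper and two points of $[0,1]^2$, called its input and its output.

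In every step of the machine, each component $i\ge1$ receives a command from component $i-1$, acts on it, and sends a command.

- On *wait*, it changes nothing and sends *wait*.
- On *move*, its input must be $T_b(X,Y)$ for some bit $b$ and some $(X,Y)\in[0,1]^2$. Let $\Delta(s,b)=(s',b')$. The input becomes $(X,Y)$, the map $T_{b'}$ is applied to the output, and the state becomes $s'$. It sends *wait*.
- On *turn*, its input must be $(0,0)$. It sends *turn* if $s\in F$ and *move* otherwise. It then exchanges input and output, and replaces $s$ by $\mathit{end}(s)$.

A flag in $\{0,1\}$ records whether component $h$ sent *turn* in the latest step. We write states as unit vectors, so a configuration is a vector with entries in $[0,1]$. In the initial configuration $z_0$, all states are initial, and all points and the flag are zero.

The machine is deterministic and has an infinite run from $z_0$, which we call the *exact run*. By induction on $i$, the commands that component $i$ receives in this run, apart from waits, are $\ell_i$ moves and one turn, repeated forever. It therefore simulates its sweeper on $\ell_i$ bits. The flag is eventually raised iff $A$ signals on $\ell_h$ bits.

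Once the states, the popped bits and the old flag are fixed, the possible steps $(z,z')$ form a rational polytope. Let $E$ be the set of vertices of all these polytopes. A *relaxed run* is a finite sequence $z_0,\dots,z_n$, starting at the initial configuration, in which each pair $(z_s,z_{s+1})$ lies in the convex hull of $E$.

**Lemma 6.1.** *In every relaxed run, the flag takes the same values as in the exact run.*

*Proof.* Write each step of the relaxed run as the expectation of a random step of the machine. We show by induction on $i$ that, in each of the $n$ steps, component $i$ sends with probability one the same command as in the exact run. The case $i=h$ is the lemma.

If the expectation of a random unit vector is a unit vector, then the random vector is constant. This settles $i=0$.

Now let $i\ge1$. By induction, component $i$ receives the right commands. On *wait* and *move* it sends *wait*, as it should. It is therefore enough to show that its coordinates agree with the exact run just before and just after each *turn* that it receives.

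Consider the stretch that leads to such a turn from the previous turn, or from time $0$, and assume that the coordinates are exact at its start. Let $(x,y)$ be the input of the component in the relaxed run, and put $v=y-x^2$. At the start of the stretch $v=0$, because the input is a stack code. At its end $v=0$ too, because the turn requires the input $(0,0)$. Waiting does not change $v$.

In a move, let $b$ be the random bit and $(X,Y)$ the random new input. Put $\mu=\mathbb E[b]$, $(x',y')=\mathbb E[(X,Y)]$ and $v'=y'-x'^2$. Then $4x=x'+3\mu$ and $16y=y'+6\,\mathbb E[bX]+9\mu$. Hence

$$16v=v'+6\,\mathbb E[(b-\mu)X]+9\mu(1-\mu)\ \ge\ v'+3\mu(1-\mu),$$

where we used $(b-\mu)X\ge-\mu(1-b)$ for $0\le X\le1$.

Thus $v$ never becomes positive. If $0<\mu<1$ in some move, then $v$ becomes negative and stays negative until the end of the stretch, which is impossible. So the bit is constant in every move of the stretch.

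When the state and the bit are constant, the operation of the component is affine, so the expectations themselves perform that operation. Since the operations are deterministic, the coordinates remain exact step by step, up to and including the turn. ∎

**Theorem 6.2.** *Existential coverability is TOWER-hard for TAPNs without transport arcs in which all intervals are $[1,1]$ and all invariants are $[0,1]$.*

*Proof.* Given $h$ and $A$, compute $E$ and a common denominator $M$ of its entries. This takes elementary time.

The net has a place $p_0$ and a *main place* for each coordinate $j$ of a configuration. The target is the main place of the flag. One transition replaces a token of $p_0$ by a token in each main place $j$ with $z_0(j)=1$.

For each $e=(z,z')\in E$ there is a transition $t_e$. For every coordinate $j$, it has $Mz(j)$ private input places and $Mz'(j)$ private output places. Each of these input places has its own transition that moves a token into it from the main place $j$. Each of these output places has its own transition that moves a token from it to the main place $j$. All intervals are $[1,1]$ and all invariants are $[0,1]$.

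Every transition has an input place, so a covering run starts with $k\ge1$ tokens. A token can be consumed only at age $1$, and it must be consumed then if time is to continue. So the main places receive $kz_0$ at time $1$. For $s\ge0$, tokens enter the input places at time $3s+2$, the transitions $t_e$ fire at time $3s+3$, and tokens return to the main places at time $3s+4$.

Suppose that time passes $3s+3$. Let $kz_s$ be the content of the main places after time $3s+1$, and let $t_e$ fire $m_e$ times at time $3s+3$. Then

$$kz_s=\sum_{e=(z,z')}Mm_e\,z,\qquad\text{and we put}\qquad kz_{s+1}=\sum_{e=(z,z')}Mm_e\,z' .$$

The vector $kz_{s+1}$ counts the tokens that can enter the main places at time $3s+4$. Adding the two state coordinates of component $0$ shows, by induction on $s$, that $\sum_eMm_e=k$. Hence $z_0,\dots,z_{s+1}$ is a relaxed run. If the target is marked at time $3s+4$, then $z_{s+1}$ has a positive flag, and $A$ signals by Lemma 6.1.

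Conversely, suppose that $A$ signals. Write each step of the exact run, up to the raising of the flag, as a rational convex combination of $E$. Choose $k$ so that $k/M$ times each coefficient is an integer, and use these integers as the numbers $m_e$. This gives a covering run. ∎

Theorem 2.1 is now proved. We finish with two consequences.

**Corollary 6.3.** *From a TAPN one can compute a number $k$ such that, if a covering run exists, then one exists with at most $k$ tokens in every marking. No elementary function of the size of the net is such a bound.*

*Proof.* For a given $k$, the existence of such a run is decidable in time elementary in $k$ and the size of the net, by the region construction [5]. To compute a bound, first apply Theorem 5.3, and if the answer is positive, try $k=1,2,\dots$ in turn. An elementary bound would give an elementary algorithm, contrary to Theorem 6.2. ∎

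**Corollary 6.4.** *Let a loop over $\mathbb Q^m$ have an initial set and a transition relation that are each given by a conjunction of weak linear inequalities with rational coefficients. Deciding whether a given affine equation holds in all reachable states is TOWER-complete.*

*Proof.* Hardness follows from Lemma 6.1, with the convex hull of $E$ as the relation and the equation "flag $=0$".

For membership, write each variable as a difference of two nonnegative ones, add slack variables, and multiply all constant terms by a new coordinate $c$ that every step preserves. This gives a linear system, of some dimension $d$, whose runs with $c=1$ represent exactly the executions of the loop.

Let $x$ be such a run of length greater than $B(d)$. By Theorem 4.4, its last state is a linear combination of last states of runs $y$ of length at most $B(d)$. Each $y$ equals $(y+x')-x'$, where $x'$ is the prefix of $x$ of the same length, and both terms are runs with $c>0$. After rescaling, we may therefore assume that all the runs $y$ have $c=1$. The combination is then affine. So it suffices to check the equation on executions of length at most $B(d)$, which is done by linear programming. ∎

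## 7 Conclusion

We proved that universal safety of timed-arc Petri nets remains decidable when age invariants are added, even with several clocks per token, and that it is TOWER-complete. For one clock per token, the complexity of coverability is now as follows.

| | without invariants | with invariants |
|---|---|---|
| given initial marking | decidable [4], not primitive recursive (see [11]) | undecidable [13] |
| arbitrarily many identical tokens | in PSPACE for unary constants [1] | TOWER-complete |

Our results concern finite runs of nets without inhibitor arcs. The algorithm establishes the complexity and is not meant to be run as it stands. Future work includes a termination test for a practical forward exploration based on Lemma 4.2, and an extension to nets whose transitions copy or compare the ages of different tokens.
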